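# Nearly Tight Bounds for Passively Tracking Influence Relations in an Unknown, Changing Gaussian DAG with Known Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning addresses the *avoiding undesired future (AUF)* problem by estimating how variables influence each other. Du, Qin, Wang and Zhou (NeurIPS 2024) track influence relations that drift at speed $\Delta$ with squared error of order $\Delta^{2/3}$, given a known and fixed graph. They expect accurate estimation from one sample per round to be impossible when the graph is unknown and changing.

We study that case for well-conditioned linear Gaussian models on $p$ variables with acyclic graphs, known noise variances and unaltered samples. The coefficient matrix moves by at most $\Delta$ per round in Frobenius norm. We prove that, up to a factor $O(\log^3 p)$, the minimax squared error per variable in round $t$ is
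$$\min\{1,\ (p^2\Delta)^{2/5}+p/\sqrt t\,\}.$$
A polynomial-time algorithm attains this rate. The lower bound holds for a single coefficient of a fixed unknown graph of degree $O(\log p)$, and it carries over to the cost or success probability of a first alteration. Even without drift, $p^2$ samples can be too few to orient an edge of strength $\Omega(\log^{-3/2}p)$ in such a graph.

## 1 Introduction

Suppose that a plant has run for years without intervention, and a predictor now warns that its output will leave the acceptable range. The operator wants the cheapest alteration that prevents this. The records show that two quantities move together, but the effect of altering one depends on which of them drives the other, and this may have changed over the years.

Rehearsal learning [15] bases such decisions on a graph of influence relations. Du et al. [5] allow the coefficients of that graph to drift, and track them from one sample per round. With a tuned step size, their Theorem 3.3 gives a steady-state squared error of order $(d\Delta)^{2/3}$ for an unaltered variable with $d$ parents in a well-conditioned model. The total number of variables does not enter.

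That guarantee requires the graph. Appendix A.3 of [5] suggests that the method adapts readily to a fixed unknown graph. For an unknown changing graph, it suggests that further assumptions, such as many samples per round, may be needed.

We keep the drift bound and let it govern the graph as well: an absent edge has coefficient zero, so edges can appear, vanish and reverse. In this model, with acyclic graphs, known noise variances and unaltered samples, one sample per round is enough. The rate is much worse than with a known graph, and nearly all of the loss already occurs for a fixed unknown graph.

Two effects cause the loss. First, the direction of an edge of strength $b$ affects the distribution only at order $b^2$, which changes the exponent from $2/3$ to $2/5$. Second, many weak edges can jointly hide the direction of a strong one, which brings in the factor $p^2$.

Under the assumptions of Sec. 3.1, the contributions are as follows.

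1. We give a polynomial-time tracker with squared error $O((p^2\Delta)^{2/5}+p/\sqrt t)$. It needs no sparsity, minimum edge strength or persistent variable order.
2. We prove a lower bound that matches up to $O(\log^3p)$ on graphs of logarithmic degree. Ignoring logarithms, such graphs can be tracked at constant drift when they are known, but only at drift $p^{-2}$ when they are not.
3. We convert both bounds into statements about the true success probability and cost of an alteration.

**Organization.** Sec. 2 fixes notation. Sec. 3 gives the formulation, the algorithm and the results. Sec. 4 discusses related work, and Sec. 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

We use linear structural rehearsal models without bi-directional edges. As in [5], the noise variances are constant in time and the coefficients are the object of estimation. We assume that the variances are known and rescale them to one. In round $t$,
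$$V_t=B_tV_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,I_p),\tag{1}$$
independently across rounds. The graph $G_t$ has an edge $i\to j$ when $(B_t)_{ji}\neq0$, and it is a directed acyclic graph (DAG). Row $j$ of $B_t$ is denoted $\beta_{j,t}$. Write
$$U_t=I-B_t,\qquad \Omega_t=U_t^\top U_t,\qquad \Sigma_t=\Omega_t^{-1}=\operatorname{Cov}(V_t).$$

A set $A$ of variables is *ancestral* if none of its members has a parent outside it, that is, if $B_{A,A^c}=0$. The *context* $X$ is an ancestral set that is observed before the decision. An *alteration* replaces the equations of a set $J$, disjoint from $X$, by $V_J=z$. The AUF problem asks for the cheapest alteration that puts the outcome in a desired region with probability at least $\tau$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function.

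## 3 The proposed approach

### 3.1 Formulation

Fix $\kappa\ge4$. An *environment* is a deterministic sequence $(B_t)$ of matrices with acyclic graphs such that
$$\|U_t\|\le\kappa,\qquad\|U_t^{-1}\|\le\kappa,\qquad\|B_{t+1}-B_t\|_F\le\Delta.\tag{2}$$
The learner knows $\kappa$ but no graph or variable order. In round $t\ge2$ it has seen the unaltered samples $V_1,\dots,V_{t-1}$. For $p\ge2$, put
$$\psi=\min\{1,\ (p^2\Delta)^{2/5}+p/\sqrt t\,\}.$$
The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\kappa$ in the upper bounds, and are absolute in the lower bounds.

### 3.2 The tracking algorithm

#### 3.2.1 Influence maintenance

With unit noise variances, $\log\det\Sigma_{AA}$ is zero when $A$ is ancestral. Otherwise it measures the squared weight of the edges entering $A$ (Lemma A.1). For each variable $j$, we therefore look for a set $A$ such that both $A$ and $A\cup\{j\}$ are nearly ancestral.

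**Algorithm 1.** Input: a window length $n<t$. If $n<p$, output zero. Otherwise:

1. Compute $\hat\Sigma=\frac1n\sum_{r=t-n}^{t-1}V_rV_r^\top$. Let $\hat f(A)=\log\det\hat\Sigma_{AA}$, with $\hat f(\emptyset)=0$.
2. For each $j$, find $A\subseteq[p]\setminus\{j\}$ minimizing $\hat f(A)+\hat f(A\cup\{j\})$.
3. Let $\hat\beta_{j,t}$ equal $\hat\Sigma_{AA}^{-1}\hat\Sigma_{Aj}$ on $A$ and zero elsewhere. Project it onto the ball of radius $\kappa$.

The function $\hat f$ is submodular by the Hadamard–Fischer inequality, and hence so is the objective in step 2. That step therefore takes polynomially many evaluations and arithmetic operations [9]. The rows are estimated separately and need not form a DAG.

#### 3.2.2 Alteration suggestion

Given an altered set $J$, let $N=(X\cup J)^c$ and
$$\hat\Omega^J=\hat\Sigma^{-1}-\sum_{j\in J}(e_j-\hat\beta_{j,t})(e_j-\hat\beta_{j,t})^\top .$$
We predict that $V_N$ has density proportional to $\exp(-\frac12v^\top\hat\Omega^Jv)$, with $v_X=x$ and $v_J=z$ held fixed. If this is not a density, the prediction is arbitrary. The predicted Gaussian has a mean affine in $(x,z)$ and a covariance independent of them. The convex program of [5, Eq. (6)] can thus be applied to it.

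### 3.3 Theoretical results

We begin with the guarantee for Algorithm 1.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\eta^2=(n\Delta)^2+(p+\log(1/\delta))/\sqrt n$. In every environment, with probability at least $1-\delta$,*
$$\max_j\|\hat\beta_{j,t}-\beta_{j,t}\|\le C\eta .$$
*For $n=\min\{t-1,\lceil p^{2/5}\Delta^{-4/5}\rceil\}$, we have $\mathbb E\max_j\|\hat\beta_{j,t}-\beta_{j,t}\|^2\le C\psi$.*

The drift term $(n\Delta)^2$ needs explanation. Drift perturbs the covariance by $n\Delta$, and an arbitrary perturbation of that size can change the coefficients by $\sqrt{n\Delta}$. However, every covariance in the window comes from a model of the form (1), so the first-order effects of drift on $\hat f$ cancel.

The window can also be chosen without knowing $\Delta$.

**Proposition 2.** *Let $\bar p=p+\log(\log_2(2t)/\delta)$. There is a rule for choosing $n$ that does not use $\Delta$ and gives, with probability at least $1-\delta$,*
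$$\max_j\|\hat\beta_{j,t}-\beta_{j,t}\|^2\le C\big((\bar p^{\,2}\Delta)^{2/5}+\bar p/\sqrt t\,\big).$$

Theorem 3.5 of [5] bounds the success probability under the estimated model. The next result transfers such a bound to the true model.

**Theorem 3.** *With $\eta$ as in Theorem 1, the following holds with probability at least $1-\delta$. For all $x,z$ and all $J$ with $\|((U_t)_{NN})^{-1}\|\le\kappa$, the predicted and true laws of $V_N$ are within total variation distance*
$$C(1+|J|)(1+\|x\|+\|z\|)\,\eta .$$

If only every $m$-th round is left unaltered, on a schedule fixed in advance, these three results apply to that subsequence with $m\Delta$ and $\lceil t/m\rceil$ in place of $\Delta$ and $t$.

Our main result shows that Theorem 1 is nearly optimal.

**Theorem 4.** *For all $p\ge2$, $t\ge2$ and $\Delta\ge0$, there are two variables $W,W'$, a number $\rho>0$ with $\rho^2\ge c\psi/\log^3p$, and two finitely supported priors on environments with the following properties.*

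1. *In each environment, all the graphs are subgraphs of one DAG of maximum degree at most $C\log p$.*
2. *In round $t$, the edge $W'\to W$ has coefficient $\rho$ under the first prior, and the edge $W\to W'$ has coefficient $\rho$ under the second.*
3. *The two laws of $(V_1,\dots,V_{t-1})$ are within total variation distance $1/4$.*

*Consequently, every estimator of $(B_t)_{WW'}$ has mean squared error at least $c\psi/\log^3p$ in one of these environments.*

For example, take $\Delta=0$ and $t=p^2+1$. Then $\rho\ge c\log^{-3/2}p$, yet every test of this edge's direction errs with probability at least $3/8$ in some environment.

The uncertainty also affects decisions.

**Theorem 5.** *Let $p\ge3$ and $\tau\in[1/2,1)$. Consider the AUF problem with an outcome $Y$, desired region $\{Y\ge1\}$, and one alterable variable, which can be set to $z$ at cost $z^2$. For every decision rule there is an environment in which, with probability at least $3/8$, its decision in round $t$ either has success probability at most $\tau-\gamma$ or costs at least $\gamma$ more than the cheapest feasible alteration. Here $\gamma=c_\tau\sqrt{\psi/\log^3p}$, and $c_\tau>0$ depends only on $\tau$.*

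## 4 Related work

**Rehearsal learning.** Qin et al. [15] treat an unknown graph in a stationary environment. Du et al. [5] treat drift on a known graph, using the analysis of Cutler et al. [3]. Tao et al. [17] show that an order of the variables can replace the graph in AUF decisions. Theorem 4 limits what observational data can reveal about that order.

**Structure learning.** Identifiability under equal or known noise variances is due to Peters and Bühlmann [14] and Loh and Bühlmann [13]. The algorithms of [2, 7] order variables by conditional variances, and our score is a sum of logarithms of such variances.

The closest earlier work is that of Gao et al. [6]. They obtain the optimal sample size $d\log(p/d)$ for recovering a stationary DAG of in-degree $d$, treating the smallest edge strength and the conditioning as constants. Daskalakis et al. [4] refine the dependence on these quantities. Van de Geer and Bühlmann [19] also work under separation conditions, and Uhler et al. [18] show how restrictive the related strong faithfulness condition is. It is familiar that a weak edge is hard to orient. Theorem 4 shows that, when weak edges are allowed, orienting a much stronger edge can require $p^2$ samples.

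**Other related topics.** Minimax bounds for a drifting regression vector appear in [21], and smoothly changing undirected Gaussian graphs are estimated in [20]. Neither problem involves edge directions. Huang et al. [8] use non-stationarity as evidence about direction, whereas our drift is worst-case.

Proposition 2 uses Lepski's method [11]. The lower bound uses priors with matching moments [1, 12], and obtaining such priors from Chebyshev polynomials is a known device (see, e.g., [10]). Our addition is a DAG with exactly unit noise variances in which the hidden moments determine the direction of an edge.

## 5 Conclusion

In the setting of Sec. 3.1, an unknown changing graph can be tracked from one sample per round. The known-graph rate $(d\Delta)^{2/3}$ becomes $(p^2\Delta)^{2/5}$, and this is optimal up to $O(\log^3p)$ even for graphs of logarithmic degree.

The logarithmic gap remains open. The upper bounds do not cover bi-directional edges, unknown noise variances, or rounds that are selected for alteration according to their context. The lower bounds concern unaltered histories, since earlier alterations of $W$ or $W'$ would give direct evidence about their edge.

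## A Proofs

### A.1 Proof for Theorem 1

**Lemma A.1.** *Let $B$ have an acyclic graph, with $\|U\|,\|U^{-1}\|\le\kappa$, and put $f(A)=\log\det\Sigma_{AA}$. Then $f(A)\ge\kappa^{-2}\|B_{A,A^c}\|_F^2$. If $\|B_{A,A^c}\|_F^2\le1/(2\kappa^2)$, then also $f(A)\le2\kappa^2\|B_{A,A^c}\|_F^2$.*

*Proof.* Let $N=A^c$. Acyclicity gives $\det U=\det U_{NN}=1$, so Jacobi's identity gives $\det\Sigma_{AA}=\det\Omega_{NN}$. Since $\Omega_{NN}-B_{AN}^\top B_{AN}=U_{NN}^\top U_{NN}$,
$$f(A)=-\log\det(I-E),\qquad E=\Omega_{NN}^{-1/2}B_{AN}^\top B_{AN}\Omega_{NN}^{-1/2}.$$
The eigenvalues of $E$ lie in $[0,1)$. Their sum lies between $\kappa^{-2}\|B_{AN}\|_F^2$ and $\kappa^2\|B_{AN}\|_F^2$. Now use $-\log(1-y)\ge y$, and $-\log(1-y)\le2y$ for $0\le y\le1/2$. □

**Lemma A.2.** *Suppose that $\eta$ is below a sufficiently small constant. With probability at least $1-\delta$, we have $\|\hat\Sigma-\Sigma_t\|_F\le C\eta$ and*
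$$\Big|\hat f(A)-\frac1n\sum_{r=t-n}^{t-1}\log\det(\Sigma_r)_{AA}\Big|\le C\eta^2\qquad\text{for all }A.$$

*Proof.* Let $\bar\Sigma=\mathbb E\hat\Sigma$, $\nu=(p+\log(1/\delta))/\sqrt n\le\eta^2$ and $y=4(p+\log(1/\delta))$.

The Hanson–Wright inequality [16] states that, for standard Gaussian $g$ and symmetric $H$, we have $|g^\top Hg-\operatorname{tr}H|\le C(\|H\|_F\sqrt y+\|H\|y)$ with probability at least $1-2e^{-y}$. Applying it to the block-diagonal matrix with blocks $\Sigma_r^{1/2}H\Sigma_r^{1/2}/n$ gives
$$|\operatorname{tr}H(\hat\Sigma-\bar\Sigma)|\le C\big(\|H\|_F\sqrt{y/n}+\|H\|y/n\big).$$

Use this for the $2^p$ zero-padded matrices $\bar\Sigma_{AA}^{-1}$. Use it also for $H=ww^\top$, where $w$ ranges over a $1/4$-net of the unit sphere of size at most $9^p$. With probability at least $1-\delta$, for all $A$,
$$|\operatorname{tr}\bar\Sigma_{AA}^{-1}(\hat\Sigma-\bar\Sigma)_{AA}|\le C\nu,\qquad \|\hat\Sigma-\bar\Sigma\|_F\le\sqrt p\,\|\hat\Sigma-\bar\Sigma\|\le C\nu .$$
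By (2), $\|\Sigma_r-\Sigma_t\|_F\le Cn\Delta$ throughout the window. This proves the first claim.

For symmetric $P,Q$ with eigenvalues at least $1/(2\kappa^2)$, Taylor's theorem gives
$$|\log\det Q-\log\det P-\operatorname{tr}P^{-1}(Q-P)|\le C\|Q-P\|_F^2 .$$
Take $P=\bar\Sigma_{AA}$. The choice $Q=\hat\Sigma_{AA}$ gives $|\hat f(A)-\log\det P|\le C\nu$. Next take $Q=(\Sigma_r)_{AA}$ and average over $r$. The linear terms cancel, so the average is within $C(n\Delta)^2$ of $\log\det P$. □

*Proof of Theorem 1.* True and estimated rows have norm at most $\kappa$. We may therefore assume that $\eta$ is small, which implies $n\ge p$. Work on the event of Lemma A.2.

Since $\|B_r-B_t\|_F\le\eta$ in the window, Lemmas A.1 and A.2 give
$$\hat f(A)\le C\eta^2\quad\text{if $A$ is ancestral in }G_t,\tag{3}$$
$$\|(B_t)_{A,A^c}\|_F^2\le2\kappa^2\hat f(A)+C\eta^2\quad\text{for every }A.\tag{4}$$

Fix $j$, let $A$ be the set chosen in step 2, and put $A'=A\cup\{j\}$. The predecessors of $j$ in a topological order of $G_t$ form an ancestral set, both with and without $j$. By (3) and minimality, $\hat f(A)+\hat f(A')\le C\eta^2$.

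Obtain $\tilde B$ from $B_t$ by setting the blocks $(A,A^c)$ and $(A',A'^c)$ to zero. Adding (4) for $A$ and $A'$ gives $\|\tilde B-B_t\|_F\le C\eta$. Hence the covariance $\tilde\Sigma$ of this model satisfies $\|\tilde\Sigma-\hat\Sigma\|\le C\eta$.

In the model $\tilde B$, the set $A$ is ancestral, excludes $j$, and contains the parents of $j$. Row $j$ of $\tilde B$ is therefore $\tilde\Sigma_{AA}^{-1}\tilde\Sigma_{Aj}$, padded with zeros. Both covariance matrices are well conditioned, so this row is within $C\eta$ of the regression in step 3. The projection cannot increase the distance to $\beta_{j,t}$.

Integrating the tail bound over $\delta$ gives an expected squared error of at most $C\min\{1,(n\Delta)^2+p/\sqrt n\}$. For the stated $n$, this is at most $C\psi$. □

### A.2 Proof for Proposition 2

Let $\hat B^n$ be the output for window $n$, where $n<t$ ranges over powers of two. Let $\operatorname{dist}$ denote the largest distance between corresponding rows, and put $\epsilon_n=\bar p^{\,1/2}n^{-1/4}$. By Theorem 1 and a union bound, with probability at least $1-\delta$,
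$$\operatorname{dist}(\hat B^n,B_t)\le C_0\max\{n\Delta,\epsilon_n\}\quad\text{for all these }n.$$
Choose the largest $\hat n$ such that $\operatorname{dist}(\hat B^{\hat n},\hat B^n)\le2C_0\epsilon_n$ for all $n\le\hat n$.

The claim is trivial if $\Delta>1$. Otherwise, let $n_*$ be the largest window with $n_*\Delta\le\epsilon_{n_*}$. This window passes the test, so $\hat n\ge n_*$ and $\operatorname{dist}(\hat B^{\hat n},B_t)\le3C_0\epsilon_{n_*}$. By maximality, $2n_*\ge\min\{t,\bar p^{\,2/5}\Delta^{-4/5}\}$, which gives the bound. □

### A.3 Proof for Theorem 3

Let $w_i=e_i-\beta_{i,t}$ and $\Omega^J=\Omega_t-\sum_{j\in J}w_jw_j^\top$. Given the context and the alteration, $V_N$ has density proportional to $\exp(-\frac12\sum_{i\in N}(w_i^\top v)^2)$. The rows in $X$ involve only $v_X$, so this density is proportional to $\exp(-\frac12v^\top\Omega^Jv)$. Its precision matrix is
$$\Omega^J_{NN}=(U_t)_{NN}^\top(U_t)_{NN}\succeq\kappa^{-2}I,$$
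and its mean is $-(\Omega^J_{NN})^{-1}\Omega^J_{N,N^c}\,(x,z)$.

On the event used for Theorem 1, $\epsilon:=\|\hat\Omega^J-\Omega^J\|_F\le C(1+|J|)\eta$. We may assume that the right side is small, since otherwise the claim is trivial.

The two precision matrices are then well conditioned and within $\epsilon$ in Frobenius norm. The two means are within $C\epsilon\|(x,z)\|$. The Kullback–Leibler (KL) divergence between the two Gaussians is therefore at most $C\epsilon^2(1+\|(x,z)\|^2)$. Pinsker's inequality completes the proof. □

### A.4 Proof for Theorem 4

We construct a Gaussian vector with two halves that are mirror images, except for the variances of some independent *base variables*. The two lists of variances have many equal moments, so shuffling each list hides which is which. Nevertheless, the half holding the largest variance determines the direction of the edge between $W$ and $W'$.

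Assume until the final step that $p$ exceeds a large absolute constant. Put $k=\lceil\log_2p\rceil$ and $K=2k$. Let $\ell=2^D$ be the largest power of two with $(4k+2)\ell<p$. Then $k^3\le p$, $3\le D\le k$ and $\ell\ge cp/k$.

**Lemma A.3.** *There are numbers $0=\alpha_1<\dots<\alpha_K<1$ with gaps $\gamma_i=\alpha_{i+1}-\alpha_i\ge1/(3k^2)$, and a partition of $[K]$ into sets $\mathcal I\ni K$ and $\mathcal I'$ of size $k$, such that every symmetric polynomial of degree less than $k$ has the same value on $(\alpha_i)_{i\in\mathcal I}$ and $(\alpha_i)_{i\in\mathcal I'}$.*

*Proof.* Let $T_k$ be the Chebyshev polynomial. The polynomials $T_k-\frac12$ and $T_k+\frac12$ differ only in their constant term. Their roots thus have the same elementary symmetric functions in degrees below $k$.

Together, these roots are $\cos(i\pi/3k)$ for $0<i<3k$ with $3\nmid i$. Subtract the smallest root and divide by two. The gaps are then at least $\sin(\pi/2k)\sin(\pi/6k)\ge1/(3k^2)$. □

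**The construction.** For a small $\lambda\ge0$, define
$$v_i=1+\lambda^2\alpha_i,\qquad R_i=\sum_{l>i}v_l,\qquad Q_i=\frac{1-1/v_i}{1-(1-1/v_i)R_i},$$
$$q_i=Q_{i+1}-Q_i\quad(i\le K-2),\qquad \frac1u=\frac1{v_K}+Q_{K-1}.$$
Note that $Q_1=0$.

Let $c_1$ be a small absolute constant. Even for complex $\lambda$ with $|\lambda|\le2c_1/\sqrt p$, we have $Q_i=\lambda^2\alpha_i+O(k|\lambda|^4)$. Since $k^3\le p$ and $\ell\le p$, it follows that
$$q_i=\gamma_i\lambda^2(1+O(c_1^2)),\qquad u^l-1=l\gamma_{K-1}\lambda^2(1+O(c_1^2))\tag{5}$$
for all integers $l$ with $1\le|l|\le\ell$. In particular, $q_i\ge0$ and $u\ge1$ for real $\lambda$.

We now generate the variables. Each $\zeta$ below is a fresh standard Gaussian.

- There are $\ell$ independent groups. Each has independent base variables $L_i\sim\mathcal N(0,v_i)$ for $i\le K$, and *probes*
$$H_i=\Big(1+\frac{q_iR_i}{1+Q_iR_i}\Big)^{-1/2}\Big(\sqrt{q_i}\sum_{l\le K}L_l+\zeta\Big),\qquad i\le K-2.$$
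- A complete binary tree of height $D$ has one node of height zero for each group:
$$F=\sqrt{1-1/u}\,\sum_{i\in\mathcal I}L_i+\zeta .$$
With $P_h=u^{2^h}$, a node of height $h\ge1$ is
$$F=a_hF_{\rm left}+b_hF_{\rm right}+\zeta,\qquad a_h=\sqrt{P_{h-1}-1},\quad b_h=\sqrt{1-1/P_{h-1}}.$$
- A second tree $F'$ is generated in the same way, with $\mathcal I'$ in place of $\mathcal I$.
- With $\rho=\sqrt{1-u^{-\ell}}$, set
$$W=\rho\sqrt{1-\rho^2}\,F_{\rm root}+\chi,\qquad W'=\rho\sqrt{1-\rho^2}\,F'_{\rm root}+\chi',$$
where $(\chi,\chi')$ is a fresh pair of standard Gaussians with correlation $\rho$.

This uses $(4k+2)\ell$ variables. The remaining ones are independent standard Gaussians. By (5),
$$\rho^2\ge c\,p\lambda^2/k^3.\tag{6}$$

This recipe only specifies a joint distribution. The DAG follows a different order.

**Lemma A.4.** *This distribution is of the form (1), for a matrix $B(\lambda)$ with an acyclic graph and $B(\lambda)_{WW'}=\rho$.*

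*Proof.* Reveal the variables in the following order:

1. $L_1,H_1,L_2,\dots,H_{K-2},L_{K-1}$ in each group. Call these variables *early*.
2. The tree $F'$ from the bottom up, and then $W'$.
3. $W$, and then the tree $F$ level by level from the top, left before right.
4. $L_K$ in each group.

It suffices to show that each variable has conditional variance one given its predecessors. We can then let $B(\lambda)$ be the matrix of successive regression coefficients.

*Early variables.* The probes before $L_i$ amount to one observation of $\sum_lL_l$ with precision $q_1+\dots+q_{i-1}=Q_i$. The later base variables add noise of variance $R_i$. So the conditional precision of $L_i$ is
$$\frac1{v_i}+\frac{Q_i}{1+Q_iR_i}=1 .$$
Once $L_i$ is revealed, the sum has conditional variance $R_i/(1+Q_iR_i)$. The normalization of $H_i$ therefore gives it conditional variance one.

*The tree $F'$ and $W'$.* Since $K\notin\mathcal I'$, each of these is a function of its predecessors plus independent unit noise.

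*The other variables.* Condition on the early variables. The variables $L_K$ are now independent with variance $u$. A node of $F$ at height zero has variance $(1-1/u)u+1=P_0$. Inductively, a node at height $h$ has variance $(a_h^2+b_h^2)P_{h-1}+1=P_h$. In particular, the root has variance $1/(1-\rho^2)$.

Revealing $F'$ and $W'$ reveals $\chi'$ and nothing about $F$. So $W$ has conditional variance $\rho^2+(1-\rho^2)=1$, and its regression coefficient on $W'$ is $\rho$. After $W$ is revealed, the root has conditional precision $(1-\rho^2)+\rho^2=1$.

Given a node $F$ of height $h$, the variables below it are independent of those outside its subtree. For $h\ge1$,
$$\operatorname{Var}(F_{\rm left}\mid F)=P_{h-1}-a_h^2=1,\qquad \operatorname{Var}(F_{\rm right}\mid F,F_{\rm left})=(1/P_{h-1}+b_h^2)^{-1}=1.$$
Finally, given its node of height zero, $L_K$ has precision $1/u+(1-1/u)=1$. □

**Lemma A.5.** *There are absolute constants $c_0>0$ and $C_1\ge1$ such that, on $[0,c_0/\sqrt p\,]$, the map $B(\lambda)$ is $C_1\sqrt p$-Lipschitz in Frobenius norm, $B(0)=0$, and $\|B(\lambda)\|_F\le1/4$.*

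*Proof.* Let $M(\lambda)$ be the matrix that maps the variables to independent standard Gaussians as follows. Its rows give the $L_i/\sqrt{v_i}$, the noises $\zeta$, the pair $\chi'$ and $(\chi-\rho\chi')/\sqrt{1-\rho^2}$, and the unused variables. Then $\Omega=M^\top M$ and $M(0)=I$.

By (5), each of $\sqrt{q_i}$, $\sqrt{1-1/u}$, $a_h$, $b_h$ and $\rho$ equals $\lambda$ times the square root of a nonvanishing holomorphic function. So $M$ extends holomorphically to $|\lambda|\le2c_1/\sqrt p$.

On this disc, the squared moduli of the entries of $M-I$ sum to $O(k|\lambda|^2)$ over the rows of one group and its two nodes of height zero, because $\sum_i\gamma_i<1$. They sum to $O(\ell|\lambda|^2)$ over each higher tree level, and over $W,W'$. Since $D\le k$, we get $\|M-I\|_F\le C\sqrt p\,|\lambda|$. Cauchy's estimate then gives $\|\dot M\|_F\le C\sqrt p$ for $|\lambda|\le c_1/\sqrt p$, where a dot denotes $d/d\lambda$.

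For real $\lambda$, we have $U^\top U=M^\top M$, so $U=OM$ with $O$ orthogonal. Differentiating the first identity gives
$$\dot UU^{-1}+(\dot UU^{-1})^\top=O\big[\dot MM^{-1}+(\dot MM^{-1})^\top\big]O^\top.$$
The matrix $\dot UU^{-1}$ is strictly triangular in the order of Lemma A.4. Hence
$$\|\dot U\|_F\le\sqrt2\,\|M\|\,\|M^{-1}\|\,\|\dot M\|_F .$$
This is at most $C_1\sqrt p$ whenever $\|M-I\|\le1/2$. A sufficiently small $c_0$ gives all the claims. □

**Lemma A.6.** *Obtain $\tilde B(\lambda)$ by deleting all edges from early variables into $W$ and into nodes of $F$ of height at least three. For $\lambda\le c_0/\sqrt p$ with $c_0$ small, these matrices are supported on one DAG of maximum degree $O(k)$. The KL divergence from the model $B(\lambda)$ to the model $\tilde B(\lambda)$ is at most $Cp\lambda^6$.*

*Proof.* Early variables have parents only in their own group. The variables of $F'$ and $W'$ have the parents shown in the construction.

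For any variable $S$, write $\mu(S)$ for the coefficient vector of $\mathbb E[S\mid\text{early}]$. By the proof of Lemma A.4, each remaining variable $S$ has at most three parents $S'$ that are not early:

- For $W$ and $F_{\rm root}$, they lie in $\{W,W',F'_{\rm root}\}$.
- For another node of $F$, they are the node above it and possibly its left sibling.
- For $L_K$, the only one is its node of height zero.

The coefficients of $S$ on the early variables are $\mu(S)-\sum_{S'}B_{SS'}\mu(S')$. For a tree node, $\mu$ involves only the groups below it. After the deletion, every edge at an early variable therefore stays within the eight groups under one node of height three and their tree nodes. This proves the degree bound.

At height zero, $\|\mu\|\le C$, because the covariance is well conditioned. Sibling nodes involve disjoint groups. So a node of either tree at height $h$ has
$$\|\mu\|^2\le C\prod_{l=1}^h(a_l^2+b_l^2).$$
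By (5), every factor is at most one, and the first three are $O(\lambda^2)$. Thus $\|\mu\|^2\le C\lambda^6$ for $h\ge3$, and likewise for $W$ and $W'$. It follows that $\|B-\tilde B\|_F^2\le Cp\lambda^6$.

The two models share a topological order, so their KL divergence is $\frac12\|(B-\tilde B)U^{-1}\|_F^2\le Cp\lambda^6$. □

**The priors.** Fix a deterministic schedule $(\lambda_r)$ and use $B(\lambda_r)$ in round $r$. Relabel the variables once, for all rounds.

Under the first prior, permute the base variables uniformly within $\mathcal I$ and within $\mathcal I'$, independently in each group. Under the second prior, do the same, and then exchange $\mathcal I$ with $\mathcal I'$ by a fixed bijection, $F$ with $F'$, and $W$ with $W'$.

**Lemma A.7.** *If $\sum_{r<t}\lambda_r^4\le1/16$, the two laws of $(V_1,\dots,V_{t-1})$ are within total variation distance $1/8$.*

*Proof.* The conditional law of the other variables given the base variables is unchanged by all these relabelings. So it suffices to compare the base variables, which are independent across groups.

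In one group, they have variances $1+\lambda_r^2\omega_i$, where $\omega\in[0,1]^K$ is a random arrangement of the $\alpha_i$. The expectation of a monomial $\omega^{\mathbf m}$ is a product of two symmetric polynomials, one in each list of Lemma A.3. It is therefore the same under both priors when $|\mathbf m|<k$.

Let $\phi_v$ be the density of $\mathcal N(0,v)$. Direct integration gives $\int\phi_{1+a}\phi_{1+b}/\phi_1=(1-ab)^{-1/2}$. Expand
$$\prod_{r<t}\prod_{i\le K}(1-\lambda_r^4y_i)^{-1/2}=\sum_{\mathbf m}c_{\mathbf m}y^{\mathbf m},\qquad c_{\mathbf m}\ge0.$$
Let $g_0,g_1$ be the two mixture densities for one group over all rounds, and let $g$ be the standard Gaussian density. Then
$$\int\frac{(g_0-g_1)^2}{g}=\sum_{\mathbf m}c_{\mathbf m}(\mathbb E_0\omega^{\mathbf m}-\mathbb E_1\omega^{\mathbf m})^2\le\sum_{|\mathbf m|\ge k}c_{\mathbf m}\le8^{-k}\prod_{r<t}(1-8\lambda_r^4)^{-k}\le4^{-k}.$$
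The last step uses $\prod_r(1-8\lambda_r^4)\ge1/2$.

By Cauchy–Schwarz, one group contributes total variation at most $2^{-k-1}$. All groups together contribute at most $\ell/(2p)\le1/8$. □

*Proof of Theorem 4.* Put $\lambda^2=c_2\psi/p$ for a small absolute constant $c_2$, and use the schedule
$$\lambda_r=\Big(\lambda-\frac{(t-r)_+\,\Delta}{C_1\sqrt p}\Big)_+ .$$
By Lemma A.5, both $(B(\lambda_r))$ and $(\tilde B(\lambda_r))$ satisfy (2), since deleting a fixed set of entries does not increase Frobenius norms. Moreover,
$$\sum_{r<t}\lambda_r^4\le\min\{t\lambda^4,\ C_1\sqrt p\,\lambda^5/\Delta\}.$$
If $\psi\le2p/\sqrt t$, the first term is at most $4c_2^2$. Otherwise $\psi\le2(p^2\Delta)^{2/5}$, and the second is at most $C_1(2c_2)^{5/2}$. So Lemma A.7 applies when $c_2$ is small.

Now replace $B$ by $\tilde B$ in both priors. By Lemma A.6, the total KL divergence for each environment is at most $Cp\sum_{r<t}\lambda_r^6\le Cc_2$. For small $c_2$, each mixture moves by at most $1/16$ in total variation. This proves properties 1–3, and (6) gives $\rho^2\ge c\psi/\log^3p$.

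It remains to treat $p$ below the absolute constant. Use the same schedule with a single edge of coefficient $\lambda_r$, directed one way or the other. The KL divergence in round $r$ is $\lambda_r^4/2$, so the total variation distance is at most $1/8$. The value $\rho=\lambda$ has the required size.

Finally, $(B_t)_{WW'}$ equals $\rho$ under the first prior and $0$ under the second. By property 3, any estimator errs by at least $\rho/2$ with probability at least $3/8$ in some environment. □

### A.5 Proof for Theorem 5

Use the priors and schedule above, without the deletion of Lemma A.6. Turn one unused variable into
$$Y=W+W'+\varepsilon_Y,$$
and let $W'$ be the alterable variable. Condition (2) still holds with $\kappa=4$. The equation for $Y$ is the same in all environments, so it gives no further information about the prior.

After the alteration $W'=z$, the outcome has law $\mathcal N((1+\rho)z,\sigma_0^2)$ under the first prior and $\mathcal N(z,\sigma_1^2)$ under the second. In the single-edge example, $\sigma_0^2=\sigma_1^2=2$.

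In the main construction, $\operatorname{Cov}(W,W')=\rho$. Also $\operatorname{Var}W=\operatorname{Var}W'\le16/9$, by Lemmas A.3 and A.5. Hence
$$\sigma_0^2=1+\operatorname{Var}(W-\rho W')\le1+\operatorname{Var}W'=\sigma_1^2\le4.$$

Without an alteration, $Y$ is centered with variance below $5$, and the success probability is below $1/3$. The cheapest feasible alterations under the two priors are therefore
$$z_0=\frac{1+\sigma_0\Phi^{-1}(\tau)}{1+\rho}\ge\frac12,\qquad z_1=1+\sigma_1\Phi^{-1}(\tau)\ge z_0+\frac\rho2 .$$

Let $\mathcal E$ be the event that the rule alters $W'$ to at least $(z_0+z_1)/2$. Under the first prior, on $\mathcal E$, its excess cost is at least $\rho/4$. Under the second prior, off $\mathcal E$, its success probability is at most
$$\max\{1/3,\ \Phi(\Phi^{-1}(\tau)-\rho/8)\}\le\tau-c_\tau\rho .$$
The total variation bound gives $\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge3/4$. So one of these two failures has probability at least $3/8$ in some environment. Since $\rho^2\ge c\psi/\log^3p$, the theorem follows. □
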